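\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ol{\overline}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\title{\bf A Computational Dichotomy for the Accelerated Failure Time Model with
Time-dependent Covariates and Log-concave Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With fixed covariates, the accelerated failure time model can be fitted by minimizing
a convex rank loss, whatever the error distribution. This convexity is lost when the
covariates change over time. We determine when the model can still be fitted in
polynomial time, in the worst case over bounded external covariates and conditionally
independent censoring. The goal is a coefficient whose model lies within a prescribed
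total variation distance of the truth. For a positive, log-concave and efficiently
computable error density, a polynomial number of observations always suffices if time
is unlimited, but the computing cost is governed by the lower tail of the error. If
that tail is exponential, as in Weibull and log-logistic regression, a weighted
rank-based stochastic gradient method succeeds in polynomial time from any starting
value. If it is lighter, no polynomial-time method exists unless RP${}={}$NP, even when
the error distribution is known. For lognormal regression the optimal cost is
$\exp\{\Theta(\log^2x)\}$ in a size parameter $x$, up to polynomial factors, unless NP
has randomized quasi-polynomial algorithms. The upper bounds rest on an identity which
gives, for every such density, a tail-dependent weighted log-rank equation whose
population version has no false root.
\end{abstract}

\section{Introduction}

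Large medical databases follow their subjects over time, and the treatments and
exposures that they record change during follow-up. A regression method for such data
must accept time-dependent covariates and remain computable when there are many of
them. Let $T$ be the survival time, $C$ the censoring time and $X(t)$ a $p$-vector of
covariates at time $t$. We observe independent copies of $\wt T=T\wedge C$,
$\delta=I(T\le C)$ and $\{X(t):t\le\wt T\}$. The accelerated failure time model (Cox and
Oakes, 1984) states that
\begin{equation}\label{model}
\log\Psi_{\beta_0}(T)=\epsilon,\qquad
\Psi_\beta(t)=\int_0^t\exp\{-\beta^TX(s)\}\,ds,
\end{equation}
where the error $\epsilon$ is independent of $(X,C)$. For constant covariates this is
the linear model $\log T=X^T\beta_0+\epsilon$.

Define the residual $e(\beta)=\log\Psi_\beta(\wt T)$ and the covariate on the residual
scale, $X(\beta;u)=X\{\Psi_\beta^{-1}(e^u)\}$, which is observed for $u\le e(\beta)$.
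Rank estimators of $\beta_0$ are roots of
\begin{equation}\label{rank}
\sum_{i=1}^N\sum_{j=1}^N\delta_i\,\phi(\beta;e_i)\{X_i(\beta;e_i)-X_j(\beta;e_i)\}
I(e_i\le e_j),\qquad e_i=e_i(\beta),
\end{equation}
where $\phi$ is a weight (Robins and Tsiatis, 1992; Lin and Ying, 1995). For constant
covariates, Gehan's choice $\phi=1$ makes (\ref{rank}) the gradient of a convex function
(Fygenson and Ritov, 1994). Its minimizer can be found by linear programming (Jin et
al., 2003), and it is the usual starting value for other rank estimators (Satten et al.,
2026). Xu, Ying and Zhao (2020) used this convexity to obtain a stochastic gradient
descent (SGD) method that reads the data in small batches. Stochastic gradient methods
are also available for the Cox model (Tarkhan and Simon, 2020; Zilberstein et al., 2026),
and Tu et al.\ (2026) handle non-convex rank losses in the linear model by starting from
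a convex one.

With time-dependent covariates, (\ref{rank}) is no longer monotone, and the classical
theory for it concerns roots near $\beta_0$. The efficient estimator of Zeng and Lin
(2007) maximizes a smoothed profile likelihood that need not be concave. Xu, Ying and Zhao
(2020) found a likelihood-based SGD method to be sensitive to its initial values, and
they left time-dependent covariates for future work. It is natural to ask whether a
better algorithm would remove these difficulties or whether they belong to the model.

We answer this question for positive log-concave error densities, a class that contains
the normal, logistic and extreme-value densities. Let $F$ be the distribution function
of $\epsilon$ and put
\begin{equation}\label{Nf}
N_f(x)=1/F(-\log x).
\end{equation}
This is the number of baseline subjects needed to see one failure before time $1/x$. Let
$x$ be the range of the linear predictor divided by the required accuracy, as defined in
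(\ref{size}) below. For bounded external covariates we prove three facts.
\begin{enumerate}
\item A weighted SGD method reaches the required accuracy from any starting value. It
uses $O\{N_f(x^K)^6\}$ observations, where $K$ depends only on the error law, and a
number of operations that is nearly linear in the size of the data.
\item Any method that succeeds for all designs with at most $N_f(x^{1/5})/12$
observations can be used to solve satisfiability, with polynomial overhead, provided that
the error law is efficiently computable.
\item If time is unlimited and the error law is known, $O\{px^2\log(px)\}$ observations
suffice.
\end{enumerate}
Unless RP${}={}$NP, polynomial-time fitting is therefore possible exactly when $N_f$
grows polynomially. Weibull and log-logistic regression are tractable for every fixed
shape, and lognormal regression is not. We know of no earlier classification of this
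kind.

Several general ideas are borrowed. Convergence of a stochastic recursion only requires
its mean update to point toward the truth, a fact used for single-index models by Kalai
and Sastry (2009) and Juditsky and Nemirovski (2019). We verify this property with a
storage function, in the sense of Willems (1972). Our weights play a role similar to that
of Carleman weights in inverse problems (Klibanov, 1997). That additional observations
can substitute for computation goes back at least to Decatur, Goldreich and Ron (2000).

Section 2 describes the weighted SGD method and its global convergence. Section 3
contains the lower bound and the dichotomy, and Section 4 applies them to the common
error laws. Section 5 is a discussion. The proofs are collected in the Appendix.

\section{Method}

\subsection{Estimation}

Suppose that $\beta_0$ lies in a known compact convex set $\Theta$ of diameter $D>0$, and
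that $\|X(t)\|\le M$. Fix a nonincreasing function $g:(0,\infty)\to[1,\infty)$ and a
level $\tau\in(0,1]$. We read $n=\lceil\tau^{-2}\rceil$ batches, each of $m+2$
observations, where $m=\lceil9\tau^{-4}\rceil$. The sample size is thus
$N=n(m+2)\le24\tau^{-6}$.

In batch $i$, the first two subjects supply a Gehan contrast and the others supply its
weight. Write $e_{i,l}=e_{i,l}(\beta)$, and let $\wh A_i(\beta;\cdot)$ be the
Nelson--Aalen estimator computed from $(e_{i,l},\delta_{i,l})$, $3\le l\le m+2$. Define
\begin{multline}\label{update}
s_i(\beta)=\frac12\,g\{\wh A_i(\beta;e_{i,1}\wedge e_{i,2})\vee\tau\}\\
\times\sum_{l=1}^2\sum_{j=1}^2\delta_{i,l}
\{X_{i,l}(\beta;e_{i,l})-X_{i,j}(\beta;e_{i,l})\}I(e_{i,l}\le e_{i,j}).
\end{multline}
From an arbitrary $\wh\beta_0\in\Theta$, compute
\begin{equation}\label{sgd}
\wh\beta_i=\operatorname{proj}_\Theta\{\wh\beta_{i-1}-\gamma s_i(\wh\beta_{i-1})\},
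\qquad\gamma=\frac{D}{Mg(\tau)\sqrt n},
\end{equation}
and let $\wh\beta$ be drawn uniformly from $\wh\beta_0,\dots,\wh\beta_{n-1}$.

For $g=1$ and constant covariates, (\ref{update}) is the update of Xu, Ying and Zhao
(2020) with batches of two. A decreasing $g$ gives more weight to early failures. If each
path has at most $J$ constant pieces and $\Theta$ is a box, the recursion takes
$O\{N(pJ+\log N)\}$ arithmetic operations and evaluations of $\exp$, $\log$ and $g$.

\subsection{Global convergence}

Let $f$, $\ol F=1-F$, $\lambda=f/\ol F$ and $\Lambda=-\log\ol F$ be the density, survival,
hazard and cumulative hazard functions of $\epsilon$, and let $f^*=\sup f$. We make two
assumptions on the model.
\begin{enumerate}
\item[(A1)] Model (\ref{model}) holds, the paths of $X$ are left-continuous,
$\sup_t\|X(t)\|\le M$ and $0<C\le\infty$.
\item[(A2)] The density $f$ is positive and log-concave on $\mathbb R$.
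\end{enumerate}
The joint law of $(X,C)$ is otherwise unrestricted. Let $\psi$ be the right derivative
of $\log f$, and fix a rational number $c$ with
\begin{equation}\label{defc}
0<2c\le\min\Big[1,\ \inf_r\{\psi(r)+2\lambda(r)\}\Big].
\end{equation}
Such a number always exists; see Appendix A.1. The third assumption concerns the weight.
\begin{enumerate}
\item[(A3)] The function $g\ge1$ is nonincreasing, $sg(s)$ is nondecreasing,
$G(\tau)=\int_0^\tau g(s)\,ds$ is finite, and $e^{-cr}f(r)g\{\Lambda(r)\}$ is
nonincreasing in $r$.
\end{enumerate}

We have not assumed that $\beta_0$ is identifiable, so we measure error by lack of fit.
Let $P_{\beta,H}$ be the law of one observation when the coefficient is $\beta$, the error
distribution is $H$, and $(X,C)$ has its true law. Put
\begin{equation}\label{loss}
d(\beta)=\inf_H\mathrm{TV}(P_{\beta_0,F},P_{\beta,H}),
\end{equation}
where TV is the total variation distance and $H$ ranges over all distributions with a
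density.

For a given $\beta$, let $y(u)=\P\{e(\beta)\ge u\}$ and
$\ol X(u)=\E\{X(\beta;u)\mid e(\beta)\ge u\}$. Let $A$ be the cumulative hazard of
observed failure on the residual scale, so that
$y(u)\,dA(u)=\P\{\delta=1,e(\beta)\in du\}$. The population version of (\ref{update}) is
the weighted log-rank function
\begin{equation}\label{S}
S(\beta)=\E\big[\delta\,y(e)\,g\{A(e)\}\{X(\beta;e)-\ol X(e)\}\big],\qquad e=e(\beta).
\end{equation}

\begin{thm}\label{drift}
Under Assumptions A1--A3, for every $\beta\in\mathbb R^p$,
\[
(\beta-\beta_0)^TS(\beta)\ge c_1\,d(\beta)^7,\qquad c_1=8^{-7}\min\{1,c/(f^*)^2\}.
\]
In particular, every root of $S$ satisfies $d(\beta)=0$.
\end{thm}

The constant does not depend on the dimension, the covariate process or the censoring.
The inequality leads to a finite-sample bound.

\begin{thm}\label{finite}
Under Assumptions A1--A3, for every starting value,
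$\E\{d(\wh\beta)^7\}\le5MD\,G(\tau)/c_1$.
\end{thm}

\noindent{\bf Remark 1.} Suppose that $d(\beta)>\eta$ whenever $\beta\in\Theta$ and
$\|\beta-\beta_0\|>\varrho$. Then $d(\wh\beta)\le\eta$ implies
$\|\wh\beta-\beta_0\|\le\varrho$. Some such separation is needed by any method. If
$d(\beta)\le\eta$ and the error law is unspecified, then $o(1/\eta)$ observations cannot
distinguish $\beta$ from $\beta_0$.

\subsection{Choice of the weight}

For a target accuracy $\eta\in(0,1]$, define the size of the problem by
\begin{equation}\label{size}
x=(2+MD)/\eta .
\end{equation}
Let $r_0$ maximize $f(r)e^{-cr}$. The index of the lower tail is
\[
\kappa=\lim_{r\to-\infty}\psi(r)=\lim_{t\to\infty}\frac{-\log F(-t)}t\in(0,\infty].
\]

\begin{thm}\label{upper}
Suppose that Assumptions A1 and A2 hold.

(i) The weight defined by
\begin{equation}\label{canon}
g\{\Lambda(r)\}=\sup_{v\ge r}\frac{f(v)e^{-cv}}{f(r)e^{-cr}}
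\end{equation}
satisfies A3. There is a constant $K$, depending only on $f$ and $c$, such that the choice
$\tau=\Lambda(-K\log x)$ gives $\P\{d(\wh\beta)>\eta\}\le1/4$ and $N\le24N_f(x^K)^6$.

(ii) If $\kappa<\infty$, the weight $g(s)=\max(1,s_0/s)^\vartheta$ satisfies A3 whenever
$1-c/\kappa\le\vartheta<1$ and $s_0\ge\Lambda(r_0)$. For a suitable $\tau$ it gives
$\P\{d(\wh\beta)>\eta\}\le1/4$ with $N=O\{x^{42/(1-\vartheta)}\}$.
\end{thm}

\noindent{\bf Remark 2.} The method in (ii) is semiparametric. Its tuning uses only a
valid $c$ and upper bounds on $\kappa$, $\Lambda(r_0)$ and $f^*$.

\section{Computational limits}

We now fix $f$ and consider the following \emph{fitting problem}. An algorithm is given
$p$, $M$, $\eta$ and a box $\Theta$ that contains $0$ and $\beta_0$. It may draw
observations from a model that satisfies A1 and whose paths have at most $J$ constant
pieces. It must return $\wh\beta\in\Theta$ with $\P\{d(\wh\beta)\le\eta\}\ge2/3$, whatever
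$\beta_0$ and the law of $(X,C)$ may be. The algorithm may depend on $f$. Sample size
alone is never an obstacle.

\begin{thm}\label{stat}
Under Assumption A2, if running time is unrestricted, the fitting problem can be solved
with $O\{p\eta^{-2}\log(px)\}$ observations. The implied constant depends only on $f$.
\end{thm}

To discuss running time, we take algorithms to be randomized Turing machines. They receive
real numbers in floating-point form, to any precision that they request, and we do not
charge for the length of the exponents in the input. Polynomial time means time
polynomial in $p$, $J$ and $x$. The following assumption holds for all the laws in
Section 4.
\begin{enumerate}
\item[(A4)] The functions $f$, $F$ and $F^{-1}$ can be evaluated to $b$ bits in time
polynomial in $b$ and the length of the argument.
\end{enumerate}

Unique-3SAT is the problem of finding the satisfying assignment of a 3-CNF formula that is
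promised to have exactly one. Valiant and Vazirani (1986) showed that satisfiability
reduces to it in randomized polynomial time.

\begin{thm}\label{lower}
Suppose that Assumptions A2 and A4 hold. Consider the instances of the fitting problem
with
\[
\Theta=[-1,1]^p,\quad M=1,\quad J=3,\quad C=2,\quad\eta=p^{-3}.
\]
Suppose that, for all large $p$, an algorithm solves these instances in time $t(p)$ with at
most $N_f(x^{1/5})/12$ observations. Then Unique-3SAT can be solved with probability at
least $1/2$ in time polynomial in $p$ and $t(p)$, where $p$ is at most linear in the length
of the formula.
\end{thm}

\noindent{\bf Remark 3.} The instances used in the proof are well behaved statistically.
The linear predictor is bounded by one throughout $\Theta$, and
$\|\beta-\beta_0\|_\infty=O\{p^2d(\beta)\}$ whenever $d(\beta)\le p^{-3}$. On these
instances the conclusion also holds for algorithms that only find $\wh\beta$ with
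$\|\wh\beta-\beta_0\|_\infty<1$.

Theorems \ref{upper} and \ref{lower} involve the same function $N_f$. Together they give
our main result.

\begin{thm}\label{dich}
Suppose that Assumptions A2 and A4 hold.

(i) If $\kappa<\infty$, the fitting problem can be solved in polynomial time.

(ii) If $\kappa=\infty$, it cannot be solved in polynomial time unless
$\mathrm{RP}=\mathrm{NP}$.

(iii) Suppose that $-\log F(-t)\asymp t^\nu$ as $t\to\infty$, for some $\nu>1$. Then the
problem can be solved in time $(pJ)^{O(1)}\exp\{O(\log^\nu x)\}$. It cannot be solved in
time $(pJ)^{O(1)}\exp\{o(\log^\nu x)\}$ unless NP has randomized quasi-polynomial-time
algorithms.
\end{thm}

\section{Examples}

Table 1 gives the optimal worst-case running time for four families, apart from factors
polynomial in $p$ and $J$. The upper bounds follow from Theorem \ref{upper} and are
unconditional. The lower bounds follow from Theorem \ref{lower} under the hypothesis in the
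last column, and they hold for infinitely many sizes.

\begin{table}[h]
\caption{The cost of fitting model (\ref{model}). ETH is the randomized exponential time
hypothesis, and RQP is randomized quasi-polynomial time.}
\begin{center}\small
\begin{tabular}{llll}
\hline
Baseline law & $N_f(x)$ & Optimal time & Hypothesis\\
\hline
Weibull, shape $\kappa\ge1$ & $\asymp x^\kappa$ & $x^{\Theta(\kappa)}$ & RP${}\ne{}$NP\\
Log-logistic, shape $\kappa\ge1$ & $\asymp x^\kappa$ & $x^{\Theta(\kappa)}$ & RP${}\ne{}$NP\\
Lognormal & $\exp\{\Theta(\log^2x)\}$ & $\exp\{\Theta(\log^2x)\}$ & NP${}\not\subseteq{}$RQP\\
Standard inverse Weibull & $e^x$ & $\exp\{x^{\Theta(1)}\}$ & ETH\\
\hline
\end{tabular}
\end{center}
\end{table}

In the first two rows $\psi+2\lambda\ge\kappa$, so we may take $c=1/2$ and
$\vartheta=1-1/(2\kappa)$. For the standard logistic and extreme-value errors, the single
weight $g(s)=\max(1,s^{-1/2})$ satisfies A3. For the standard normal error,
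(\ref{canon}) becomes $g\{\Lambda(r)\}=\exp\{(r+c)^2/2\}$ for $r\le-c$, and $g=1$
afterwards. These are the three error laws in the simulations of Xu, Ying and Zhao
(2020), where the method behaves alike for all of them. Once the covariates may vary with
time, the first two remain tractable and the third becomes NP-hard.

\section{Discussion}

The two bounds have a common explanation. A subject's hazard depends on the current
covariate and, through $\Psi_{\beta_0}$, on the whole past of the path. If the covariates
vary during a period in which no failures are seen, the later failures reveal only a sum of
exponentials in $\beta_0$, and inverting such sums is NP-hard. When the sample is large
enough to contain early failures, weighting them heavily lets the effect of the current
covariate dominate the effect of the past.

The results have limits. They are worst-case statements, and the hard designs have
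covariates that change within a time of order $1/p$. They do not say that a particular
lognormal data set is hard to fit. The exponents in Theorem \ref{upper} are far from sharp,
and we make no claim about practical sample sizes or asymptotic efficiency. The natural use
of $\wh\beta$ is as a starting value for the local methods of Lin and Ying (1995) and Zeng
and Lin (2007). It remains open to find the sharp exponents and to classify error laws that
are not log-concave.

\appendix
\section{Appendix: Proofs}

\subsection{Preliminaries}

Under A2, both $F$ and $\ol F$ are log-concave (Bagnoli and Bergstrom, 2005). Hence
$\lambda$ is nondecreasing and $f/F$ is nonincreasing. Since
$f(r)=\int_{-\infty}^r\psi f$ and $\ol F\Lambda\le F$,
\begin{equation}\label{basic}
\psi\le f/F\le\min(\kappa,\lambda/\Lambda),\qquad \lambda'/\lambda=\psi+\lambda\ge0 .
\end{equation}
It follows that $\psi+2\lambda\ge\max(\psi,\lambda)$. Choose $r_1$ with $\psi(r_1)>0$. This
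maximum is at least $\psi(r_1)$ to the left of $r_1$ and at least $\lambda(r_1)$ to the
right, so a number $c$ as in (\ref{defc}) exists. Letting $r\to-\infty$ in (\ref{defc})
gives $2c\le\kappa$, so $r_0$ exists as well.

Fix $\beta$ and put $\Delta=\beta-\beta_0$, $b=M\|\Delta\|$ and
$a(u)=\Delta^TX(\beta;u)$. Let $R(u)=\log\Psi_{\beta_0}\{\Psi_\beta^{-1}(e^u)\}$ be the true
residual that corresponds to the working residual $u$. Then
$e^{R(u)}=\int_{-\infty}^ue^{a(v)+v}dv$, and so, almost everywhere,
\begin{equation}\label{aR}
a=\log R'+R-u,\qquad|R-u|\le b,\qquad e^{-2b}\le R'\le e^{2b}.
\end{equation}
Given $(X,C)$, the variable $\log\Psi_\beta(T)$ has hazard $h=\lambda(R)R'$. Put
$Y(u)=I\{e(\beta)\ge u\}$ and $\chi(u)=I\{\log\Psi_\beta(C)\ge u\}$, so that
$\E(Y\mid X,C)=\chi\ol F(R)$. On $(-\infty,u^*)$, where $u^*=\sup\{u:y(u)>0\}$, we have
$dA=\ol h\,du$ with $\ol h=\E(Yh)/y$. By (\ref{aR}),
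\begin{equation}\label{hbar}
e^{-2b}\lambda(u-b)\le\ol h(u)\le e^{2b}\lambda(u+b).
\end{equation}
The measure $-dy$ dominates $y\,dA$. Therefore
\begin{equation}\label{yA}
ye^A\ \text{is nonincreasing and at most }1,\qquad\int y\,dA\le1 .
\end{equation}

Define the nonrandom time change $r(u)=\Lambda^{-1}\{A(u)\}$. By (\ref{hbar}) it is
increasing and locally bi-Lipschitz. Integrating (\ref{hbar}) gives
$e^{-2b}\Lambda(u-b)\le\Lambda(r)\le e^{2b}\Lambda(u+b)$. Also
$(\log\Lambda)'\ge f(0)/F(0)$ on $(-\infty,0]$. Hence $r-u$ stays bounded as
$u\to-\infty$, and so does $R-r$, uniformly over paths. With $\rho=dR/dr$,
\begin{equation}\label{change}
(h-\ol h)\,du=\{\lambda(R)\rho-\lambda(r)\}\,dr,\qquad
a=(\log\rho+R-r)+(\log r'+r-u).
\end{equation}

\subsection{The storage identity}

Let $\varphi_1(\rho)=\rho\log\rho-\rho+1$ and $\varphi_2(\rho)=\rho-1-\log\rho$, both
nonnegative. Define
\begin{gather*}
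B_1=\int_r^R\ol F(v)\{\lambda(v)-\lambda(r)\}\,dv,\qquad
B_2=\int_r^Rf(v)(v-r)\,dv,\\
B_3=\int_r^Rf(v)\{\psi(r)-\psi(v)\}\,dv.
\end{gather*}
Each integrand has the sign of $v-r$. Thus all three integrals are nonnegative, whether
$R\ge r$ or $R<r$.

\begin{lem}\label{identity}
Let $R$ be a locally Lipschitz function of $r$ with derivative $\rho>0$. Then, almost
everywhere,
\begin{multline*}
\ol F(R)\{\lambda(R)\rho-\lambda(r)\}(\log\rho+R-r)
=\ol F(R)\{\lambda(R)\varphi_1(\rho)+\lambda(r)\varphi_2(\rho)\}\\
+\frac{d}{dr}(B_1+B_2)+\Big\{1-\frac{\lambda'(r)}{\lambda(r)}\Big\}B_1+\lambda(r)B_2+B_3 .
\end{multline*}
\end{lem}

\begin{proof}
Write $\pi=F(R)-F(r)$ and $L=\int_r^R\ol F$. Direct integration gives
\[
B_1=\pi-\lambda(r)L,\qquad B_2=L-(R-r)\ol F(R),\qquad B_3=\psi(r)\pi-f(R)+f(r).
\]
We first note that
\[
\{\lambda(R)\rho-\lambda(r)\}\log\rho=\lambda(R)\varphi_1(\rho)+\lambda(r)\varphi_2(\rho)
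+\{\lambda(R)-\lambda(r)\}(\rho-1).
\]
Next, $dB_1/dr=\ol F(R)\{\lambda(R)-\lambda(r)\}\rho-\lambda'(r)L$. Therefore
\begin{align*}
\ol F(R)\{\lambda(R)-\lambda(r)\}(\rho-1)
&=\frac{dB_1}{dr}+\lambda'(r)L-f(R)+\lambda(r)\ol F(R)\\
&=\frac{dB_1}{dr}+B_3-\frac{\lambda'(r)}{\lambda(r)}B_1 ,
\end{align*}
where the second line uses $\lambda'/\lambda=\psi+\lambda$ and
$f(r)-\lambda(r)\pi=\lambda(r)\ol F(R)$. Finally, $dB_2/dr=f(R)(R-r)\rho-\pi$. Hence
\begin{align*}
\ol F(R)\{\lambda(R)\rho-\lambda(r)\}(R-r)
&=\frac{dB_2}{dr}+\pi-\lambda(r)(R-r)\ol F(R)\\
&=\frac{dB_2}{dr}+B_1+\lambda(r)B_2 .
\end{align*}
Adding these expressions proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{drift}}

\noindent\emph{Step 1: a bound along each path.} Put $w=y\,g(A)$. By (\ref{S}),
\[
\Delta^TS(\beta)=\int_{-\infty}^{u^*}w\,\E\{Y(h-\ol h)a\}\,du .
\]
The integral converges absolutely, since (\ref{yA}) gives
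$\int wy\,dA\le\int_0^\infty g(s)e^{-2s}ds<\infty$. Restrict it to a compact interval
$[u_0,u_1]\subset(-\infty,u^*)$, on which all the functions in (\ref{change}) are bounded.
Because $\E\{Y(h-\ol h)\}=0$, the nonrandom part of $a$ in (\ref{change}) contributes
nothing. After conditioning on $(X,C)$, the restricted integral equals
\begin{equation}\label{path}
\E\int_{r(u_0)}^{r(u_1)}\chi w\,\ol F(R)\{\lambda(R)\rho-\lambda(r)\}(\log\rho+R-r)\,dr .
\end{equation}

Write $\chi w=\omega\,e^{cr}/\lambda(r)$. Since $\lambda(r)e^{-A}=f(r)$,
\[
\omega=\chi\cdot ye^A\cdot e^{-cr}f(r)g\{\Lambda(r)\},
\]
which is nonincreasing by (\ref{yA}) and A3. With $B=B_1+B_2$,
\[
\chi w\,\frac{dB}{dr}=\omega\,\frac d{dr}\Big\{\frac{e^{cr}B}{\lambda(r)}\Big\}
+\chi w\Big\{\frac{\lambda'(r)}{\lambda(r)}-c\Big\}B .
\]
As $B\ge0$ and $\omega$ is nonnegative and nonincreasing, integration by parts shows that
the first term on the right has integral at least $-(\chi wB)(u_0)$. Now apply Lemma
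\ref{identity}. The total coefficient of $B_1$ is $1-c\ge0$. That of $B_2$ is
$\lambda'/\lambda+\lambda-c=\psi+2\lambda-c\ge c$. Hence (\ref{path}) is at least
\begin{equation}\label{lowpath}
\int_{r(u_0)}^{r(u_1)}w\,Q\,dr-\E(\chi wB)(u_0),\qquad
Q=\E\big[\chi\{\lambda(r)\ol F(R)\varphi_2(\rho)+cB_2\}\big].
\end{equation}

\noindent\emph{Step 2: the boundary term.} If $R\ge r$, then $B\le(1+|R-r|)F(R)$. If $R<r$,
then $B\le|R-r|\{\lambda(r)+F(r)\}$. Moreover $F(r)\le A$, and
\[
\E\{\chi(u)F(R(u))\}\le\P\{\delta=1,e(\beta)\le u\}\le A(u).
\]
Since $R-r$ is bounded near $-\infty$, the boundary term is at most a constant times
$g(A)\{A+\lambda(r)\}$, evaluated at $u_0$. We have $Ag(A)\le G(A)\to0$. Also
$g\{\Lambda(r)\}\lambda(r)$ is integrable near $-\infty$, so it tends to zero along some
sequence. Let $u_0\to-\infty$ along that sequence and let $u_1\uparrow u^*$. Then
(\ref{lowpath}) yields
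\begin{equation}\label{signal}
\Delta^TS(\beta)\ge\int wQ\,dr .
\end{equation}

\noindent\emph{Step 3: comparison with $d(\beta)$.} Let $H$ have hazard $\ol h$ below $u^*$
and hazard one above it. This is a proper law by (\ref{hbar}). Given $(X,C)$, take a unit-rate
Poisson process in the plane. Generate the two failure residuals as the first points under
the graphs of $h$ and of $\ol h$. The observations can differ only if the first point under
either graph lies between the graphs and precedes censoring. It follows that
\[
d(\beta)\le\int\E(Y|h-\ol h|)\,du=2\int\E\{Y(\ol h-h)^+\}\,du .
\]

Assume that $d(\beta)>0$. Put $t=d(\beta)/8$ and
$\mathcal R=\{u:F(r(u))\ge t,\ y(u)\ge t\}$. The last integrand is at most $y\ol h$. Its
integral over $\{F(r)<t\}$ is at most $t$, because $y\le\ol F(r)$. Its integral over
$\{y<t\}$ is at most $t$, because $y\,dA\le-dy$. Thus
\begin{equation}\label{twot}
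2t\le\int_{\mathcal R}\E\big[\chi\ol F(R)\{\lambda(r)-\lambda(R)\rho\}^+\big]\,dr .
\end{equation}

We have
$\{\lambda(r)-\lambda(R)\rho\}^+\le\lambda(r)(1-\rho)^++\{\lambda(r)-\lambda(R)\}^+$ and
$(1-\rho)^+\le\{2\varphi_2(\rho)\}^{1/2}$. The term $\{\lambda(r)-\lambda(R)\}^+$ vanishes
unless $R<r$. In that case $f(R)/F(R)\ge f(r)/F(r)$, which rearranges to
\[
\ol F(R)\{\lambda(r)-\lambda(R)\}\le\lambda(r)\,\frac{F(r)-F(R)}{F(r)} .
\]
In addition $B_2\ge\{F(r)-F(R)\}^2/(2f^*)$, because $f\le f^*$. On $\mathcal R$, therefore,
\[
\ol F(R)\{\lambda(r)-\lambda(R)\rho\}^+\le
\lambda(r)\Big[\{2\ol F(R)\varphi_2(\rho)\}^{1/2}+t^{-1}(2f^*B_2)^{1/2}\Big].
\]

On $\mathcal R$ we also have $\ol F(r)\ge y\ge t$. Hence $\lambda(r)\le f^*/t$ and
$\int_{\mathcal R}\lambda(r)\,dr\le\log(1/t)\le1/t$. The Cauchy--Schwarz inequality applied
to (\ref{twot}) now gives
\begin{align*}
4t^2&\le\frac4t\int_{\mathcal R}\E\big[\chi\{\lambda(r)\ol F(R)\varphi_2(\rho)
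+(f^*)^2t^{-3}B_2\}\big]\,dr\\
&\le\frac4{t^4}\max\{1,(f^*)^2/c\}\int_{\mathcal R}Q\,dr .
\end{align*}
Since $w\ge y\ge t$ on $\mathcal R$, (\ref{signal}) implies that
$\Delta^TS(\beta)\ge t^7\min\{1,c/(f^*)^2\}$. When $d(\beta)=0$, the assertion is immediate
from (\ref{signal}). \qed

\subsection{Proof of Theorem \ref{finite}}

Fix $\beta$. Let $n_u$ be the number of the $m$ auxiliary subjects at risk at $u$, which is
binomial with parameters $m$ and $y(u)$. The process
$\wh A_i(u)-\int_{-\infty}^uI(n_v>0)\,dA(v)$ is a martingale with variance
$\int_{-\infty}^u\E\{I(n_v>0)/n_v\}\,dA(v)$ (Andersen et al., 1993, Section IV.1). We have
$\E\{I(n_v>0)/n_v\}\le2/\{my(v)\}$ and $\P(n_v=0)\le1/\{my(v)\}$. By (\ref{yA}),
$\int_{-\infty}^udA/y\le1/y(u)$. Thus
\[
\E|\wh A_i(u)-A(u)|\le\Big\{\frac2{my(u)}\Big\}^{1/2}+\frac1{my(u)}
\le\frac3{y(u)\sqrt m}.
\]

By A3, $g$ is Lipschitz on $[\tau,\infty)$ with constant $g(\tau)/\tau$, and
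$\tau g(\tau)\le G(\tau)$. If $g(\wh A_i\vee\tau)$ were replaced by $g(A)$, the mean of
(\ref{update}) would be $S(\beta)$. The auxiliary subjects are independent of the first
two, so
\begin{align*}
\|\E s_i(\beta)-S(\beta)\|&\le2M\int\E|g(\wh A_i\vee\tau)-g(A)|\,y^2\,dA\\
&\le2M\Big\{G(\tau)+\frac{3g(\tau)}{\tau\sqrt m}\Big\}\le4MG(\tau).
\end{align*}
Tied failures have probability zero, so $\|s_i\|\le Mg(\tau)$.

The remaining argument is standard (Nemirovski et al., 2009). Projection does not increase
the distance to $\beta_0$. By Theorem \ref{drift},
\begin{multline}\label{rec}
\E\|\wh\beta_i-\beta_0\|^2\le\E\|\wh\beta_{i-1}-\beta_0\|^2
-2\gamma c_1\E\{d(\wh\beta_{i-1})^7\}\\
+8\gamma MDG(\tau)+\gamma^2M^2g(\tau)^2 .
\end{multline}
Summing over $i$ and substituting the value of $\gamma$, we obtain
\[
c_1\E\{d(\wh\beta)^7\}\le MDg(\tau)/\sqrt n+4MDG(\tau)\le5MDG(\tau).\qed
\]

\subsection{Proof of Theorem \ref{upper}}

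Since $MD/\eta^7\le x^7$, Theorem \ref{finite} and Markov's inequality give
$\P\{d(\wh\beta)>\eta\}\le1/4$ whenever
\begin{equation}\label{need}
G(\tau)\le c_1/(20x^7).
\end{equation}

(i) The function $f(r)e^{-cr}$ increases up to $r_0$ and decreases afterwards. Hence the
weight (\ref{canon}) is nonincreasing and equals one for $r\ge r_0$, and
$e^{-cr}f(r)g\{\Lambda(r)\}$ is nonincreasing. For $r<r_0$, (\ref{basic}) gives
\[
-\frac d{dr}\log g\{\Lambda(r)\}=\psi(r)-c\le\frac d{dr}\log\Lambda(r),
\]
so $sg(s)$ is nondecreasing. Finally, for $r\le r_0$,
\[
G\{\Lambda(r)\}=f(r_0)e^{-cr_0}\int_{-\infty}^r\frac{e^{cv}}{\ol F(v)}\,dv
\le\frac{\lambda(r_0)}c\,e^{c(r-r_0)} .
\]
Thus A3 holds. As $x\ge2$, a sufficiently large $K$ ensures that $\tau=\Lambda(-K\log x)$
is at most one and satisfies (\ref{need}). Then $N\le24\tau^{-6}\le24N_f(x^K)^6$, because
$\Lambda\ge F$.

(ii) For $r<r_0$, the derivative of $\log[e^{-cr}f(r)g\{\Lambda(r)\}]$ is
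$\psi-c-\vartheta\lambda/\Lambda$. By (\ref{basic}) this is at most
$(1-\vartheta)\kappa-c\le0$. For $r\ge r_0$, both $e^{-cr}f(r)$ and $g\{\Lambda(r)\}$ are
nonincreasing. The other parts of A3 are clear. For $\tau\le s_0$ we have
$G(\tau)=s_0^\vartheta\tau^{1-\vartheta}/(1-\vartheta)$, so (\ref{need}) holds with $\tau$
of order $x^{-7/(1-\vartheta)}$. \qed

\subsection{Proof of Theorem \ref{stat}}

Given $X$, the variable $\log\Psi_\beta(T)$ has density $f(R)R'$ under $\beta_0$ and density
$f$ under $\beta$. The total variation of the unimodal function $f$ is $2f^*$, so
(\ref{aR}) gives
\[
\int|f(R)R'-f(u)|\,du\le e^{2b}-1+4bf^* .
\]
Hence $\mathrm{TV}(P_{\beta_0,F},P_{\beta,F})\le K_1M\|\beta-\beta_0\|$, where $K_1$ depends
only on $f$.

Take a net of $\Theta$ with mesh $1/(6K_1MN)$ and at most $(1+12K_1MDN)^p$ points. Let
$\wh\beta$ maximize the likelihood over the net. Likelihood ratios do not involve the law of
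$(X,C)$. Let $\beta^*$ be a point of the net nearest to $\beta_0$. The laws of the whole
sample under $\beta_0$ and under $\beta^*$ differ by at most $1/6$ in total variation.

Suppose that $\mathrm{TV}(P_{\beta,F},P_{\beta^*,F})\ge\eta/2$. The Hellinger affinity of
these two laws is then at most $(1-\eta^2/4)^{1/2}$. By Markov's inequality for the square
root of the likelihood ratio, the probability under $\beta^*$ that $\beta$ has likelihood at
least that of $\beta^*$ is at most $\exp(-N\eta^2/8)$. If $N$ is a sufficiently large
multiple of $p\eta^{-2}\log(px)$, the sum of these probabilities over the net is at most
$1/6$. With probability at least $2/3$, therefore,
$d(\wh\beta)\le\eta/2+1/(6N)\le\eta$. \qed

\subsection{Proof of Theorem \ref{lower}}

\noindent\emph{Step 1: linear equations.} Code truth values by $\pm1$. Let
$\sigma_1,\sigma_2,\sigma_3$ be the values of the literals in a clause. Introduce two new
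variables $\xi,\xi'\in\{-1,1\}$ for that clause, and the equation
\[
\sigma_1+\sigma_2+\sigma_3-\xi-2\xi'=2 .
\]
It has exactly one solution $(\xi,\xi')$ if the clause is satisfied, and none otherwise. A
uniquely satisfiable formula thus becomes a system $v_j^T\beta=2$ with a unique solution
$\beta_0\in\{-1,1\}^p$. There are fewer than $p$ equations, and the $v_j$ are distinct
integer vectors with $\|v_j\|_1\le6$. We may assume that $p$ is large.

\noindent\emph{Step 2: the design.} Put $\zeta=1/p$. Each subject belongs to one of
$q\le2p$ equally likely types.
\begin{itemize}
\item The control type has $X=0$ throughout.
\item The type of equation $j$ has $X=v_j/6$ on $[0,\zeta]$.
\item The type of coordinate $l$ has $X$ equal to the $l$th unit vector on $[0,\zeta]$ and
to its negative on $(\zeta,2\zeta]$.
\end{itemize}
At all other times $X=0$, and $C=2$. The type can be read from the observed path. For a
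subject of type $k$ and $t\ge2\zeta$, we have $\Psi_\beta(t)=t+\zeta\mu_k(\beta)$, where
$\mu_k(\beta)$ is respectively
\[
0,\qquad\exp(-v_j^T\beta/6)-1,\qquad2\cosh\beta_l-2 .
\]
On $\Theta$ we have $|\mu_k|\le2$. The values at $\beta_0$ are $0$, $e^{-1/3}-1$ and
$2\cosh1-2$. They are known without solving the formula.

\noindent\emph{Step 3: a good fit reveals the solution.} Fix $\beta\in\Theta$, and let $E_k$
be the event that the type is $k$ and $\wt T>1-\zeta\mu_k(\beta)$. Under any $P_{\beta,H}$,
all the $E_k$ have the same probability $\{1-H(0)\}/q$. Under the true law,
\[
\P(E_k)=q^{-1}\ol F\big(\log[1+\zeta\{\mu_k(\beta_0)-\mu_k(\beta)\}]\big).
\]
Compare type $k$ with the control type. Since $f$ is bounded below near zero, we obtain
\[
\varepsilon:=\max_k|\mu_k(\beta)-\mu_k(\beta_0)|\le K_2\,p^2d(\beta),
\]
where $K_2$ depends only on $f$.

Let $\beta^\circ$ be a sign vector nearest to $\beta$. The coordinate types give
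$\|\beta-\beta^\circ\|_\infty\le\varepsilon$, because
$2(\cosh1-\cosh z)\ge1-|z|$ for $|z|\le1$. The equation types give
$|v_j^T\beta-2|\le6e\varepsilon$. If $d(\beta)\le p^{-3}$ and $p$ is large, it follows that
$|v_j^T\beta^\circ-2|<1$ for every $j$. These quantities are integers, so
$\beta^\circ=\beta_0$. This also proves the bound in Remark 3.

\noindent\emph{Step 4: simulation.} Draw a type $k$ and an error $\epsilon$. If
$e^\epsilon\le4\zeta$, stop and report failure. Otherwise
$e^\epsilon>\Psi_{\beta_0}(2\zeta)$, so the survival time under the true model is exactly
\[
T=e^\epsilon-\zeta\mu_k(\beta_0),
\]
and the observation can be produced without knowledge of $\beta_0$.

Here $x=(2+2\sqrt p)p^3\le p^4$, so $4\zeta\le x^{-1/5}$ for large $p$. Each draw therefore
stops with probability at most $1/N_f(x^{1/5})$, and the whole simulation stops with
probability at most $1/12$. By A4, the draws can be produced to any precision that the
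algorithm requests in time polynomial in $p$ and $t(p)$. The probability of an error in a
threshold comparison can be kept below $1/12$ within the same time. Run the algorithm on the
simulated data and round its output to a sign vector. By Step 3, the result is $\beta_0$
with probability at least $2/3-1/6=1/2$. \qed

\subsection{Proof of Theorem \ref{dich}}

For the upper bounds, we use Theorem \ref{upper}(ii) in case (i) and Theorem
\ref{upper}(i) in case (iii). In the latter case $N_f(x^K)^6=\exp\{O(\log^\nu x)\}$. The
weight (\ref{canon}) can then be evaluated by A4 and the maximization of a concave function
of one variable.

It remains to account for rounding. Since $0\in\Theta$, we have $|\beta^TX|\le MD$. With
$b'$-bit arithmetic, every residual, and every jump point of a path on the residual scale,
is computed with error at most $2^{-b'}(pJ)^{O(1)}e^{O(MD)}$. The update depends
discontinuously on these numbers only through comparisons of an uncensored residual with a
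residual or jump point of another subject. By (\ref{aR}), an uncensored residual has
sub-density at most $e^{2MD}f^*$, conditionally on the other subjects. A precision $b'$ that
is polynomial in $x$ and $\log(NpJ)$ therefore makes the probability of a wrong comparison,
and all the other rounding errors, negligible in (\ref{rec}). The probability of failure
remains below $1/3$.

For (ii), $\kappa=\infty$ implies that $N_f$ grows faster than every polynomial. On the
instances of Theorem \ref{lower}, $p^3\le x\le p^4$. A polynomial-time algorithm thus reads
at most $N_f(x^{1/5})/12$ observations for large $p$, and it solves Unique-3SAT in
randomized polynomial time. Its answers can be checked, so the reduction of Valiant and
Vazirani (1986) gives RP${}={}$NP.

For the lower bound in (iii), $N_f(x^{1/5})=\exp\{\Theta(\log^\nu p)\}$ on the same
instances. This eventually exceeds $p^{O(1)}\exp\{o(\log^\nu p)\}$ by more than a factor of
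twelve. The same argument then solves satisfiability in randomized quasi-polynomial time.
\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical
Models Based on Counting Processes}. Springer.
\item Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications.
\emph{Economic Theory} 26, 445--469.
\item Cox, D. R. and Oakes, D. (1984). \emph{Analysis of Survival Data}. Chapman and Hall.
\item Decatur, S. E., Goldreich, O. and Ron, D. (2000). Computational sample complexity.
\emph{SIAM J. Comput.} 29, 854--879.
\item Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data.
\emph{Ann. Statist.} 22, 732--746.
\item Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the
accelerated failure time model. \emph{Biometrika} 90, 341--353.
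\item Juditsky, A. and Nemirovski, A. (2019). Signal recovery by stochastic optimization.
\emph{Autom. Remote Control} 80, 1878--1893.
\item Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic
regression. In \emph{Proc. COLT}.
\item Klibanov, M. V. (1997). Global convexity in a three-dimensional inverse acoustic
problem. \emph{SIAM J. Math. Anal.} 28, 1371--1388.
\item Lin, D. Y. and Ying, Z. (1995). Semiparametric inference for the accelerated life model
with time-dependent covariates. \emph{J. Statist. Plann. Inference} 44, 47--63.
\item Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic
approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 1574--1609.
\item Robins, J. and Tsiatis, A. A. (1992). Semiparametric estimation of an accelerated
failure time model with time-dependent covariates. \emph{Biometrika} 79, 311--319.
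\item Satten, G. A., Li, M., Zhao, N. and Strawderman, R. L. (2026). R-estimation with
right-censored data. arXiv:2601.06685.
\item Tarkhan, A. and Simon, N. (2020). BigSurvSGD: big survival data analysis via stochastic
gradient descent. arXiv:2003.00116.
\item Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression.
arXiv:2605.23318.
\item Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions.
\emph{Theoret. Comput. Sci.} 47, 85--93.
\item Willems, J. C. (1972). Dissipative dynamical systems, part I: general theory.
\emph{Arch. Rational Mech. Anal.} 45, 321--351.
\item Xu, J., Ying, Z. and Zhao, N. (2020). Scalable estimation and inference with
large-scale or online survival data. arXiv:2001.01434.
\item Zeng, D. and Lin, D. Y. (2007). Efficient estimation for the accelerated failure time
model. \emph{J. Amer. Statist. Assoc.} 102, 1387--1396.
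\item Zilberstein, I., Anagnostides, I., Kilic, A. and Sandholm, T. (2026). Efficient learning
of survival analysis models under outcome-dependent truncation and censoring.
arXiv:2610.12538.
\end{list}

\end{document}
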